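# Multiplier bootstrap tests for high-dimensional MANOVA with almost exponentially many contrasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bootstrap test of Chakraborty and Sakhanenko (2023) maximizes over the rows of $L$ matrices applied to $d$ stacked means from samples of size $n$. Suppose that the rows have $\ell_1$-norm at most $s$ and that the resulting contrasts have variances bounded away from zero. For independent, uniformly bounded observations with arbitrary covariance, we bound the level error and the expected Kolmogorov distance by $s^2\log d\,\{\log(Ld)/n\}^{1/2}$, up to a power of $\log n$. If the largest coordinate has only $q>2$ bounded moments, the exponent $1/2$ becomes $1/2-1/q$. For bounded $s$ and polynomially growing $d$, the test is therefore valid for $\log L$ up to $n$ divided by a power of $\log n$. The best earlier bounds under these conditions need $\log L=o(n^{1/2})$. In an explicit range of large $L$, a lower bound matches our rate up to a factor $(\log n)^4$.

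**Keywords:** Bootstrap; MANOVA; GLHT; Singular covariance

## 1. Introduction

Consider $K\ge2$ independent samples. The $k$-th consists of independent vectors $V_{k,1},\dots,V_{k,n}\in\mathbb R^p$ with a common mean $\mu_k$ and possibly different distributions. Put $d=Kp$. Stack the means into $\mu\in\mathbb R^d$, and stack $V_{1,i}-\mu_1,\dots,V_{K,i}-\mu_K$ into $X_i\in\mathbb R^d$. With independent $N(0,1)$ multipliers $e_i$, independent of the data, let
$$S_n=n^{-1/2}\sum_{i=1}^nX_i,\qquad S_n^e=n^{-1/2}\sum_{i=1}^ne_i(X_i-\bar X).$$

Let $\mathcal A$ be the set of all rows of given $d\times d$ matrices $A^{(1)},\dots,A^{(L)}$. The statistic of Chakraborty and Sakhanenko (2023) and its bootstrap version are
$$T_n=\max_{a\in\mathcal A}a^T(S_n+\sqrt n\,\mu),\qquad T_n^e=\max_{a\in\mathcal A}a^TS_n^e .$$
Both are computable from the data. A linear hypothesis on $\mu$ is rejected when
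$$T_n\ge Q_\alpha:=\inf\{u:P_e(T_n^e\le u)\ge1-\alpha\},$$
where $P_e$ is conditional probability given the data.

A richer class of matrices lets the test target more alternatives, so it matters how large $L$ can be. Chakraborty and Sakhanenko require $\log(Ld)=o(n^{1/3}(\log n)^{-2/3})$ in their most favorable case. We show that $L$ is much less costly than $d$. When $d$ grows polynomially and the moment, row-norm and variance bounds are fixed, the same test is valid for $\log L$ almost of order $n$. It can fail when $\log L$ is of order $n/\log n$.

The usual approach regards the $Ld$ contrasts as coordinates of one long vector and applies a central limit theorem for rectangles. Without restrictions on correlations, and up to logarithms, Chernozhukov et al. (2017) obtained the rate $n^{-1/6}$, Chernozhukov et al. (2022) obtained $n^{-1/4}$, and Gao and Zhang (2026) obtained $n^{-1/3}$. Lopes and Masini (2026) reached $n^{-1/2}$, and Chernozhukov et al. (2026) and He and Cheng (2026) found the exact rate. Bootstrap results appear in Lopes and Masini (2026), Chernozhukov and Chetverikov (2026), and Chernozhukov and Koike (2026). For bounded data the exact rectangle rate is at least of order $\log(Ld)/\sqrt n$, so this approach cannot go beyond $\log L=o(n^{1/2})$.

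Our argument uses the fact that every contrast is an $\ell_1$-bounded combination of the same $d$ variables. Sample covariances are accurate on the whole $\ell_1$-ball, with an error that does not involve $L$. To exploit this, we expand the Hessian of the Gaussian measure of a polyhedron along a random walk on its facets. Every vector in the expansion stays in an $\ell_1$-ball. An exact second-order interpolation then reduces the non-Gaussian approximation to the same covariance estimate.

Section 2 gives the results for MANOVA and general linear hypothesis testing (GLHT). Section 3 compares them with earlier bounds, and Section 4 concludes. The finite-sample upper and lower bounds are stated in Appendix A, and all proofs are in Appendix B.

## 2. Main results

Let $\Sigma=n^{-1}\sum_i\mathbb EX_iX_i^T$ and $\bar\sigma^2=\max_j\Sigma_{jj}$. We use the conditions of Chakraborty and Sakhanenko on the matrices, written in terms of rows:

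(A1) $\|a\|_1\le s$ for all $a\in\mathcal A$;

(A2) under $H_0$, $a^T\mu=0$ for all $a\in\mathcal A$;

(A3) $a^T\Sigma a\ge b$ for all $a\in\mathcal A$, where $b>0$ is fixed.

Both $\Sigma$ and the matrices may be singular. The tail conditions and the associated rate $r_n$ are given in Appendix A. Suppose that $d\le n^C$ and that $s$ and the tail parameter are bounded. Then $r_n\to0$ when $\log L$ is

- $o(n/(\log n)^{9})$ for bounded coordinates;
- $o(n/(\log n)^{10})$ for sub-Gaussian coordinates;
- $o(n/(\log n)^{11})$ for sub-exponential coordinates;
- $o(n/(\log n)^{7+2q/(q-2)})$ when $\|X_i\|_\infty$ has bounded moments of order $q>2$.

### 2.1. Balanced MANOVA and GLHT

For $H_0:\mu_1=\dots=\mu_K$, condition (A2) says that the $K$ blocks of each row sum to zero. For $H_0:G\mu=0$, it says that each row lies in the row space of $G$.

**Theorem 1.** *Assume (A1)–(A3) and one of the tail conditions in Appendix A. If $r_n\to0$, then for each $\alpha\in(0,1)$*
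$$P(T_n\ge Q_\alpha\mid H_0)\to\alpha .$$
*Moreover, $P(T_n\ge Q_\alpha)\to1$ along any alternatives satisfying*
$$\frac{\sqrt n\,\max_{a\in\mathcal A}a^T\mu}{s\bar\sigma\sqrt{\log d}}\to\infty .$$

For example, for each ordered pair of groups, average the $h$ largest coordinate differences of the sample means, and maximize over pairs. After multiplication by $\sqrt n$, this is a statistic $T_n$ with $s=2$ and $\log L\le Ch\log d$. Condition (A3) holds if all entries of the within-group covariance matrices are at least $b/2$. For bounded data and polynomial $d$, Theorem 1 permits $h=o(n/(\log n)^{10})$.

### 2.2. Arbitrary classes of matrices

When $d$ is somewhat smaller than $n$, no restriction on the number of matrices is needed. For infinite classes, read maxima as suprema.

**Corollary 1.** *Let $\mathcal A$ be any nonempty set satisfying (A1)–(A3), and assume (E∞) or (Eq) of Appendix A. Define $r_n'$ as $r_n$ with $\log(Ldn)$ replaced by $d\log n$. If $r_n'\to0$, then $P(T_n\ge Q_\alpha\mid H_0)\to\alpha$.*

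For bounded data and bounded $s$, it suffices that $d=o(n/(\log n)^{10})$.

## 3. Connection with other results

Below, $B$ is the tail parameter and $w$ is the Gaussian width defined in Appendix A.

### 3.1. The bounds of Chakraborty and Sakhanenko (2023)

The best bound stated in their Theorem 2 is of order $sB(\log(Ld))^{3/2}n^{-1/2}\log n$. For polynomial $d$ and bounded $s,B$, we lower the exponent of $\log L$ from $3/2$ to $1/2$, at the cost of a power of $\log n$. For sub-exponential coordinates, we also replace their factor $n^{-1/6}$ by $n^{-1/2}$.

Their first three bounds are deduced from Chernozhukov et al. (2023), whose result requires a nonsingular correlation matrix. The MANOVA condition (A2) forces the stacked contrasts to have a singular one. We do not use those bounds.

The third bound, which asserts a rate near $n^{-1/2}$ under $q\ge4$ moments, cannot hold as stated. Take $s=8$, $d=2n$ and $\log L\asymp(\log n)^{10}$ in Theorem 3 below. The example satisfies their moment conditions with bounded constants, and its expected Kolmogorov distance is at least $cn^{-1/2+1/q}$.

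### 3.2. The sharp bounds of Chernozhukov et al. (2026) and He and Cheng (2026)

These are the closest results; see in particular Corollary 3 of the first paper. They bound the Gaussian approximation error for the centered statistic by
$$CwsB\,\frac{\log(eLd)}{n^{1/2}}\qquad\text{and}\qquad CwsB\,\frac{(\log(eLd))^{1-1/q}}{n^{1/2-1/q}}$$
for bounded data and under $q$ moments, respectively. Our bound includes the bootstrap step, and its ratio to theirs is at most
$$C(\log n)^4\{\log d/\log(Ld)\}^{1/2}.$$
It is thus smaller once $\log L\gg(\log n)^8\log d$. When $\log L=O(\log d)$, their Gaussian bounds are better by a power of $\log n$. Their sharpness results are consistent with ours, because they allow $Ld$ arbitrary variables in place of combinations of $d$ variables.

### 3.3. Gaussian comparison by Lopes and Masini (2026) and Chernozhukov and Koike (2026)

Their comparison inequalities require a small *relative* error in the variance of each sum and difference of two standardized contrasts. This gives strong bootstrap results under additional distributional assumptions, for example for elliptical observations. Coordinatewise moment conditions do not control the relative error when two contrasts nearly coincide. Proposition 1(i) below allows an additive error, provided it is controlled on the whole $\ell_1$-ball.

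## 4. Discussion and conclusion

For bounded $B$, and in the parameter range of Theorem 3, the worst-case level error is
$$s^2\log d\,(\log L/n)^{1/2-1/q}$$
up to powers of $\log n$. Thus the exponents of $s$, $\log d$, $\log L$ and $n$ are all sharp there. For bounded $s$ and polynomial $d$, heavy tails slow the convergence but change the admissible size of $\log L$ only by logarithmic factors. We have not determined the optimal power of $\log n$, and we have treated only balanced designs.

## Appendix A. Technical conditions and the main theoretical results

Let $n\ge3$. We assume that one of the following holds for all $i$, where $B$ may depend on $n$.

(E∞) $\|X_i\|_\infty\le B$ almost surely.

(Eψ) $\mathbb E\exp(|X_{ij}/B|^\gamma)\le2$ for all $j$, where $\gamma\in\{1,2\}$.

(Eq) $\mathbb E\|X_i\|_\infty^q\le B^q$, where $q>2$.

Write $\|a\|_\Sigma=(a^T\Sigma a)^{1/2}$, let $Z\sim N(0,\Sigma)$, and put $w=\mathbb E\max_{a\in\mathcal A}|a^TZ|/\|a\|_\Sigma$. Under (A1) and (A3),
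$$\sqrt{2/\pi}\le w\le\min\Big\{\sqrt{2\log(2Ld)},\ s\bar\sigma\sqrt{2\log(2d)/b}\Big\}.$$
Define
$$\varepsilon_n=\frac{\log(Ldn)(\log n)^7}{n},\qquad
r_n=wsB\sqrt{\log d}\times\begin{cases}\varepsilon_n^{1/2}&\text{under (E}\infty),\\ \varepsilon_n^{1/2}(\log(dn))^{1/\gamma}&\text{under (E}\psi),\\ \varepsilon_n^{1/2-1/q}&\text{under (E}q).\end{cases}$$
The Kolmogorov distance is the random variable
$$KD=\sup_u\Big|P\big(\max_{a\in\mathcal A}a^TS_n\le u\big)-P_e(T_n^e\le u)\Big|.$$

**Theorem 2.** *Assume (A1), (A3) and one of the tail conditions. For a constant $C$ depending only on $b$,*
$$\mathbb E\,KD\le Cr_n .$$
*Under (E∞), also $KD\le Cr_n$ with probability at least $1-2/n$. If (A2) holds, then under each tail condition*
$$\sup_{0<\alpha<1}|P(T_n\ge Q_\alpha\mid H_0)-\alpha|\le Cr_n .$$

In the next theorem, $q=\infty$ refers to (E∞).

**Theorem 3.** *Let $2<q\le\infty$ and $0<\alpha\le0.1$. There are $c,C_*>0$, depending only on $\alpha$, with the following property. Suppose that $s\ge8$, that $d\ge s^6$ is even, and that*
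$$C_*s^2\log(dn)(\log n)^8\le\log L\le\min(n,d),\qquad r_*:=\frac{s^2\log d}{\sqrt{\log n}}\Big(\frac{\log L}n\Big)^{1/2-1/q}\le1 .$$
*Then there are two independent i.i.d. samples with zero means, and $L$ matrices, such that*
$$\mathbb E\,KD\ge cr_*,\qquad P(T_n\ge Q_\alpha)\ge\alpha+cr_* .$$
*The data satisfy (Eq) with $B=3$ and have all coordinate variances at least one. The matrices satisfy (A1)–(A3) for MANOVA with $b=1$.*

Take $q=\infty$, $s=8$, and $d\asymp\log L\asymp n/\log n$, with suitable constants. Then the level stays bounded away from $\alpha$. Hence the ranges in Section 2 are optimal up to powers of $\log n$.

## Appendix B. Proofs

Replace each row $a$ by $a/\|a\|_\Sigma$ and $s$ by $s/\sqrt b$. List the normalized rows as $a_1,\dots,a_m$, where $m\le Ld$, and let $\mathbf A$ be the matrix with these rows. Thus $\|a_j\|_\Sigma=1$ and $\|a_j\|_1\le s$. Put $\ell=\log(Ldn)$. Constants in the proof of Theorem 2 and its lemmas are then absolute.

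For $y\in\mathbb R^m$ and a random vector $U$, set
$$M_y(x)=\max_j(a_j^Tx-y_j),\qquad \mathsf D(U)=\sup_y|P(M_y(U)\le0)-P(M_y(Z)\le0)|.$$
The sets defining $KD$ have the form $\{M_y\le0\}$. Theorem 1 of Chernozhukov and Koike (2026) gives $P(M_y(Z)\in I)\le w|I|$ for every $y$ and every interval $I$. Therefore
$$P(M_y(U)\in I)\le w|I|+2\mathsf D(U).\tag{1}$$
We also use the standard maximal inequalities
$$\mathbb E\Big\|\sum_i\xi_i\Big\|_\infty\le C\Big(\log d\sum_i\mathbb E\|\xi_i\|_\infty^2\Big)^{1/2},\qquad \mathbb E\|N(0,\Gamma)\|_\infty\le C\big(\log d\,\max_j\Gamma_{jj}\big)^{1/2},\tag{2}$$
where the $\xi_i\in\mathbb R^d$ are independent and centered.

**Lemma 1.** *If $U,V$ are independent and $\epsilon=s\mathbb E\|V\|_\infty$, then*
$$\mathsf D(U+V)\le\mathsf D(U)+w\epsilon,\qquad \mathsf D(U)\le5\mathsf D(U+V)+10w\epsilon .$$

**Proof.** We have $|M_y(x+v)-M_y(x)|\le s\|v\|_\infty$. The first claim follows by conditioning on $V$ and absorbing its value into $y$.

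Since $P(s\|V\|_\infty\le2\epsilon)\ge1/2$, independence and (1) give
$$P(M_y(U)\in I)\le2w(|I|+4\epsilon)+4\mathsf D(U+V).$$
Given $V$, this bound with $|I|=s\|V\|_\infty$ controls the change in $P(M_y(U)\le0)$ caused by adding $V$. Taking expectations proves the second claim. □

For a symmetric matrix $\Delta$, write $\Delta[v]=v^T\Delta v$. Call $\Delta$ *$\rho$-small* (relative to $\Sigma$) if
$$|\Delta[v]|\le\rho\|v\|_\Sigma+\rho^2\qquad\text{whenever }\|v\|_1\le2s .$$
The next lemma is a version of the restricted isometry estimate of Rudelson and Vershynin (2008), and we follow their proof.

**Lemma 2.** *Let $Y_i\in\mathbb R^d$ be independent with $\|Y_i\|_\infty\le\tau$. Put $\hat\Gamma=n^{-1}\sum_iY_iY_i^T$ and $\Gamma=\mathbb E\hat\Gamma$. With probability at least $1-n^{-6}$, the matrix $\hat\Gamma-\Gamma$ is $\rho$-small relative to $\Gamma$, where*
$$\rho=C_0s\tau(\log d)^{1/2}(\log n)^{3/2}n^{-1/2}\tag{3}$$
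*and $C_0\ge4$ is absolute.*

**Proof.** By scaling, take $\tau=2s=1$. Let
$$\mathcal T_r=\{v:\|v\|_1\le1,\ \|v\|_\Gamma\le r\},\qquad D_r=\sup_{\mathcal T_r}|(\hat\Gamma-\Gamma)[v]|,\qquad \hat r^2=r^2+D_r,$$
and put $\|v\|_Y=\max_i|v^TY_i|$.

Each $v$ in the unit $\ell_1$-ball is the mean of a distribution on $0$ and the signed coordinate vectors. An average of $k$ independent draws has expected $\|\cdot\|_Y$-error at most $C\sqrt{\log n/k}$. Hence the logarithm of the $\epsilon$-covering number is at most $C\epsilon^{-2}\log n\log d$ for $\epsilon\le1$. This is Maurey's argument.

Given the $Y_i$, consider $n^{-1}\sum_i\epsilon_i(v^TY_i)^2$ on $\mathcal T_r$, with independent signs $\epsilon_i$. Its increments are sub-Gaussian with scale $2\hat rn^{-1/2}\|v-v'\|_Y$, and they are bounded by $2\hat r\|v-v'\|_Y$. Symmetrization and Dudley's bound, stopped at scale $n^{-1/2}$, give
$$\mathbb ED_r\le\rho_0(r^2+\mathbb ED_r)^{1/2},\qquad \rho_0=C(\log d)^{1/2}(\log n)^{3/2}n^{-1/2}.$$
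Thus $\mathbb ED_r\le\rho_0r+\rho_0^2$.

The summands defining $D_r$ are bounded by $1/n$ and have total variance at most $r^2/n$. Talagrand's inequality for independent summands (Klein and Rio, 2005) gives $D_r\le2\mathbb ED_r+C(r\sqrt{x/n}+x/n)$ with probability at least $1-e^{-x}$. Take $x=8\log n$ and a union bound over the radii $r=2^k/\sqrt n\le2$, $k\ge0$. Each $v$ belongs to one of these $\mathcal T_r$ with $r\le2\|v\|_\Gamma+n^{-1/2}$, which proves the claim. □

Let $\theta_{jk}=\arccos(a_j^T\Sigma a_k)$. For a symmetric $m\times m$ matrix $h$ with nonnegative off-diagonal entries, put
$$\mathcal E(h)=\sum_j\Big\|\sum_kh_{jk}a_k\Big\|_\Sigma+\sum_{j\ne k}h_{jk}\theta_{jk}\sin\theta_{jk},\qquad \Omega(h)=\sum_{j,k}|h_{jk}|.$$
The following lemma is the main new step. Its dyadic expansion is in the spirit of Littlewood–Paley theory for Markov semigroups (Stein, 1970) and of repeated squaring for graph Laplacians (Peng and Spielman, 2014).

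**Lemma 3.** *If $\Delta$ is $\rho$-small and $\rho\ge1/n$, then*
$$\Big|\sum_{j,k}h_{jk}a_j^T\Delta a_k\Big|\le C\{\rho\,\mathcal E(h)\log n+\rho^2\Omega(h)\}.$$

**Proof.** Define
$$c_{jk}=h_{jk}1\{j\ne k,\ \theta_{jk}\le\pi/2\},\qquad c'_{jk}=h_{jk}1\{\theta_{jk}>\pi/2\},\qquad v_j=h_{jj}+\sum_k(c_{jk}-c'_{jk}).$$
Expanding gives
$$\sum_{j,k}h_{jk}a_j^T\Delta a_k=\sum_jv_j\Delta[a_j]+\frac12\sum_{j,k}c'_{jk}\Delta[a_j+a_k]-\frac12\sum_{j,k}c_{jk}\Delta[a_j-a_k],\tag{4}$$
$$\sum_kh_{jk}a_k=v_ja_j+\sum_kc'_{jk}(a_j+a_k)-\sum_kc_{jk}(a_j-a_k).\tag{5}$$
For $\theta\le\pi/2$ we have $1-\cos\theta\le\theta\sin\theta$. For $\theta_{jk}>\pi/2$ we have $\|a_j+a_k\|_\Sigma\le\sqrt2\sin\theta_{jk}\le\theta_{jk}\sin\theta_{jk}$. Taking the $\Sigma$-inner product of (5) with $a_j$ therefore gives $\sum_j|v_j|\le\mathcal E$. A second use of (5) gives
$$J:=\sum_j\Big\|\sum_kc_{jk}(a_j-a_k)\Big\|_\Sigma\le2\mathcal E .$$
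Also $\sum_j|v_j|\le\Omega$. So the first two sums on the right of (4) are each at most $\rho\mathcal E+\rho^2\Omega$ in absolute value.

For the last sum, let $c_j=\sum_kc_{jk}$, discard indices with $c_j=0$, and set $\Pi_{jk}=c_{jk}/c_j$. This Markov matrix is self-adjoint for the weights $c_j$. Iterating $I-\Pi=\frac12(I-\Pi)^2+\frac12(I-\Pi^2)$ gives
$$I-\Pi=\sum_{r\ge0}2^{-r-1}(I-\Pi^{2^r})^2 .$$
Let $\Pi$ act on the array $a=(a_j)$, and put $g^{(r)}=(I-\Pi^{2^r})a$. By self-adjointness,
$$\sum_{j,k}c_{jk}\Delta[a_j-a_k]=2\sum_jc_ja_j^T\Delta((I-\Pi)a)_j=\sum_{r\ge0}2^{-r}\sum_jc_j\Delta[g_j^{(r)}].\tag{6}$$

Each $g_j^{(r)}$ is a row minus a convex combination of rows. Hence $\|g_j^{(r)}\|_1\le2s$ and $\|g_j^{(r)}\|_\Sigma\le2$. Moreover, $\Pi$ contracts the seminorm $\sum_jc_j\|g_j\|_\Sigma$, so telescoping gives $\sum_jc_j\|g_j^{(r)}\|_\Sigma\le2^rJ$. The absolute value of (6) is thus at most
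$$\rho\sum_{r\ge0}\min(J,2^{1-r}\Omega)+2\rho^2\Omega\le C(\rho J\log n+\rho\Omega/n+\rho^2\Omega).\qquad\square$$

We next bound $\mathcal E$ by the exterior neighborhood method of Nazarov (2003). Related estimates for intersections of facets appear in Fang et al. (2023), Lopes and Masini (2026), Chernozhukov et al. (2026), and He and Cheng (2026).

**Lemma 4.** *Let $f_1,\dots,f_m$ be linearly independent unit vectors in $\mathbb R^m$, let $G\sim N(0,I_m)$, and put $\Psi(y)=P(f_j^TG\le y_j\text{ for all }j)$. Define $\mathcal E$ using the $f_j$ and the Euclidean norm. For $\lambda\ge1$,*
$$\mathcal E(\nabla^2\Psi(y))\le C\lambda^2\{\Psi(y+\lambda^{-1}\mathbf 1)-\Psi(y)\}+Cm^2\lambda e^{-\lambda^2/2}.$$

**Proof.** Let $\mathcal F_j$ be the facets of $\mathcal P=\{x:f_j^Tx\le y_j\text{ for all }j\}$, and let $\mathcal F_{jk}=\mathcal F_j\cap\mathcal F_k$. Write $\gamma_j$ and $\gamma_{jk}$ for the surface integrals of the Gaussian density over these faces. Let $z_j$ be the Gaussian barycenter of $\mathcal F_j$. Then
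$$\partial_j\Psi=\gamma_j,\qquad \partial_{jk}\Psi=\frac{\gamma_{jk}}{\sin\theta_{jk}}\ \ (j\ne k),\qquad \sum_k(\partial_{jk}\Psi)f_k=-\gamma_jz_j .$$
The first two identities follow by a change of variables, and the third by differentiating $\gamma_j$ under translations of $\mathcal P$. Thus
$$\mathcal E(\nabla^2\Psi)=\sum_j\gamma_j|z_j|+\sum_{j\ne k}\theta_{jk}\gamma_{jk}.$$

A set of Gaussian measure $\pi_0$ with barycenter $z$ satisfies $e^{|z|^2}\le\pi_0^{-1}e^{|z|^2/2}$, by Jensen's inequality. Applying this in $f_j^\perp$ gives $\gamma_j\le e^{-|z_j|^2/2}$. All points of $\mathcal F_{jk}$ have the same projection $z_{jk}$ on the span of $f_j,f_k$, and $\gamma_{jk}\le e^{-|z_{jk}|^2/2}$. Faces with $|z_j|>\lambda$ or $|z_{jk}|>\lambda$ therefore contribute at most $Cm^2\lambda e^{-\lambda^2/2}$.

To the remaining faces attach the sets
$$\mathcal F_j+\{tf_j:0<t\le1/\lambda\},\qquad \mathcal F_{jk}+\{v=tf_j+t'f_k:t,t'>0,\ |v|\le1/\lambda\}.$$
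These displacements multiply the density by at least $e^{-3/2}$. The sets thus have Gaussian measures at least $c\lambda^{-2}\gamma_j|z_j|$ and $c\lambda^{-2}\theta_{jk}\gamma_{jk}$, respectively.

The sets are disjoint. Indeed, the base point is the metric projection onto $\mathcal P$, and linear independence determines the coefficients of the displacement. They lie outside $\mathcal P$ and inside the polyhedron with thresholds $y+\lambda^{-1}\mathbf 1$. Summing their measures finishes the proof. □

We smooth by random thresholds and an average over translations, as in Chernozhukov et al. (2026) and He and Cheng (2026). For $\delta>0$ put $\beta=\ell/\delta$ and $\Lambda(z)=\beta^{-1}\log\sum_je^{\beta z_j}$, so that $0\le\Lambda(z)-\max_jz_j\le\delta$. Let $\eta_j$ be independent standard Gumbel variables, and let $\upsilon$ be independent and uniform on $[0,1]$. Define
$$H(z)=P\big(\max_j(z_j+\eta_j/\beta)\le\delta\upsilon\big)=\int_0^1\exp\big(-e^{\beta(\Lambda(z)-\delta u)}\big)\,du,\qquad \phi_y(x)=H(\mathbf Ax-y).$$
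We have $H\ge1-1/n$ when $\max_j z_j\le-2\delta$, and $H\le1/n$ when $\max_j z_j>2\delta$. Hence
$$\mathsf D(W)\le\sup_y|\mathbb E\phi_y(W)-\mathbb E\phi_y(Z)|+4w\delta+2/n.\tag{7}$$
Let $\omega(x)=(e^x+e^{2x})e^{-e^x}$, which has integral $2$. Differentiation gives
$$\Omega(\nabla^2H(z))\le\beta^2\int_0^1\omega\big(\beta(\Lambda(z)-\delta u)\big)\,du\le2\beta/\delta.\tag{8}$$

**Lemma 5.** *Let $(U,\Delta)$ be independent of $Z$, and let $W=U+\sigma Z$ with $\sigma\ge n^{-3}$. For $\rho\ge1/n$,*
$$\big|\mathbb E\big[1\{\Delta\text{ is }\rho\text{-small}\}\operatorname{tr}(\Delta\nabla^2\phi_y(W))\big]\big|\le C\Big(w+\frac{\mathsf D(W)}\delta\Big)\Big(\frac{\rho\sqrt\ell\log n}\sigma+\frac{\rho^2\ell}\delta\Big).$$

**Proof.** Put $h=\mathbb E_Z\nabla^2H(\mathbf AW-y)$, whose off-diagonal entries are nonnegative. Put $p_0=2w+2\mathsf D(W)/\delta\ge1$. By (1), the variable $\Lambda(\mathbf AW-y)-\delta\upsilon$ has density at most $p_0$. So (8) gives $\mathbb E\Omega(h)\le2\beta p_0$.

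The variable
$$N=\max_j(a_j^TW-y_j+\eta_j/\beta)-\delta\upsilon\ \overset{d}{=}\ \Lambda(\mathbf AW-y)-\delta\upsilon+\eta_1/\beta$$
also has density at most $p_0$. If $\mathbf A\Sigma\mathbf A^T$ is nonsingular, choose $f_j$ with this Gram matrix. Then
$$\mathbb E_ZH(z+\sigma\mathbf AZ)=\mathbb E\Psi\big((\delta\upsilon\mathbf 1-z-\eta/\beta)/\sigma\big).$$
Differentiate twice and apply Lemma 4 and the convexity of $\mathcal E$:
$$\mathcal E(h)\le C\sigma^{-2}\{\lambda^2P(0<N\le\sigma/\lambda\mid U)+m^2\lambda e^{-\lambda^2/2}\}.$$
For fixed $z=\mathbf AU-y$, both sides are continuous functions of the correlation matrix, because $H$ is smooth with bounded derivatives. The inequality therefore extends to singular matrices.

Take $\lambda^2=6\ell$. Then $m^2e^{-\lambda^2/2}\le n^{-3}\le\sigma$, and hence $\mathbb E\mathcal E(h)\le Cp_0\sqrt\ell/\sigma$. Now apply Lemma 3 conditionally on $(U,\Delta)$. □

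**Proposition 1.**

*(i) If $\Sigma'$ is a covariance matrix and $\Sigma'-\Sigma$ is $\rho$-small with $\rho\ge n^{-1/2}$, then $\mathsf D(N(0,\Sigma'))\le Cw\rho\sqrt\ell(\log n)^2$.*

*(ii) If $\|X_i\|_\infty\le\tau$ for all $i$, then $\mathsf D(S_n)\le Cws\tau\sqrt{\varepsilon_n\log d}$.*

The recursion in Step 1 is standard; see Chernozhukov et al. (2023). The path in Step 3 is related to the randomized Lindeberg method of Deng and Zhang (2020) and the dropout path of Aronow and Lopatto (2026). Its continuous component makes the second-order identity exact.

**Proof.** In (ii), define $\rho$ by (3). Since $s\tau\ge1$, we have $\rho\ge n^{-1/2}$. In both parts we may assume $\rho\le1$.

*Step 1: a general path.* Let $W_t=U_t+\sigma_tZ$ for $0\le t\le1$, with $W_1=Z$ and $\sigma_t^2\ge t$. Let $\Delta_t$ be symmetric matrices with $(U_t,\Delta_t)$ independent of $Z$. Suppose that $\mathbb E\phi_y(W_t)$ is continuous on $[0,1]$ and that, for $0<t<1$:

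- (a) $\frac d{dt}\mathbb E\phi_y(W_t)=\mathbb E\operatorname{tr}(\Delta_t\nabla^2\phi_y(W_t))$;
- (b) $\Delta_t$ is $\rho/\sqrt{t(1-t)}$-small with probability at least $1-n^{-6}$;
- (c) $\mathbb E\max_{j,k}(a_j^T\Delta_ta_k)^2\le n^2/\{t(1-t)\}$.

Take $\delta=C_1\rho\sqrt\ell(\log n)^2$ with $C_1\ge1$, so that $\beta/\delta\le n$. By (8) and (c), an event of probability $\pi_0$ contributes at most $2n^2\sqrt{\pi_0/\{t(1-t)\}}$ to (a). After integration, the exceptional events in (b) and the two end intervals of length $n^{-6}$ contribute at most $C/n$.

Put $D=\sup_t\mathsf D(W_t)$. Integrate (a) from an arbitrary $t$ to $1$, and use (7) and Lemma 5:
$$D\le4w\delta+\frac Cn+C\Big(w+\frac D\delta\Big)\int_{n^{-6}}^{1-n^{-6}}\Big(\frac{\rho\sqrt\ell\log n}{t\sqrt{1-t}}+\frac{\rho^2\ell}{\delta t(1-t)}\Big)dt\le Cw\delta+\frac C{C_1}D .$$
For a large absolute $C_1$, this yields $\mathsf D(W_0)\le Cw\rho\sqrt\ell(\log n)^2$.

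*Step 2: part (i).* Take $W_t=\sqrt{1-t}\,Z'+\sqrt t\,Z$ with an independent $Z'\sim N(0,\Sigma')$, and take $\Delta_t=(\Sigma-\Sigma')/2$. Gaussian integration by parts gives (a). The assumption gives (b), and polarization gives (c).

*Step 3: part (ii).* Put $\xi_i=X_i/\sqrt n$. Let $u_i$ be independent multipliers, independent of the data and of $Z$, with law
$$\nu_t=(1-t)^2\delta_1+2t(1-t)\,\mathrm{Unif}(0,1)+t^2\delta_0,$$
where $\delta_0,\delta_1$ are point masses. Set
$$W_t=\sum_iu_i\xi_i+\sigma_tZ,\qquad \sigma_t^2=t(4-t)/3,\qquad W_t^{(i)}=W_t-u_i\xi_i .$$
Since $\xi_i$ is centered and independent of $W_t^{(i)}$, Taylor's formula gives, for $0\le u\le1$,
$$\mathbb E\phi_y(W_t^{(i)}+u\xi_i)=\mathbb E\phi_y(W_t^{(i)})+\int_0^1(u-x)_+\,\mathbb E\,\xi_i^T\nabla^2\phi_y(W_t^{(i)}+x\xi_i)\xi_i\,dx .$$
Define
$$k_t(x)=-\frac d{dt}\int(u-x)_+\,\nu_t(du)=2(1-t)(1-x)-(1-2t)(1-x)^2 .$$
On $[0,1]$ we have $0\le k_t\le2$, and $\int_0^1k_t=(2-t)/3=\frac12\frac d{dt}\sigma_t^2$. Differentiating the product law of the multipliers and the Gaussian variance gives
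$$\frac d{dt}\mathbb E\phi_y(W_t)=\frac{2-t}3\,\mathbb E\operatorname{tr}(\Sigma\nabla^2\phi_y(W_t))-\sum_i\int_0^1k_t(x)\,\mathbb E\,\xi_i^T\nabla^2\phi_y(W_t^{(i)}+x\xi_i)\xi_i\,dx .$$

Now put
$$\kappa_i=\frac{k_t(u_i)1\{0<u_i<1\}}{2t(1-t)}.$$
The law $\nu_t$ has density $2t(1-t)$ on $(0,1)$. So the $i$-th integral equals $\mathbb E\,\kappa_i\xi_i^T\nabla^2\phi_y(W_t)\xi_i$, and all Hessians are evaluated at the same point. Thus (a) holds with
$$\Delta_t=\mathbb E\hat\Gamma_t-\hat\Gamma_t,\qquad \hat\Gamma_t=\frac1n\sum_i\kappa_iX_iX_i^T,\qquad \mathbb E\hat\Gamma_t=\frac{2-t}3\Sigma\preceq\Sigma .$$

We have $0\le\kappa_i\le1/\{t(1-t)\}$, so Lemma 2 applied to $\sqrt{\kappa_i}X_i$ gives (b). Also $\mathbb E\kappa_i^2\le1/\{t(1-t)\}$. Hence the $L_2$-norm of $\max_{j,k}|a_j^T\Delta_ta_k|$ is at most $2s^2\tau^2/\sqrt{t(1-t)}$. Since $\rho\le1$ implies $2s^2\tau^2\le n$, (c) follows. Step 1 completes the proof. □

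**Proof of Theorem 2.** We use conditional truncation, as do Chernozhukov et al. (2026). Choose $\tau$ so that $\chi_i=1\{\|X_i\|_\infty>\tau\}$ has mean $\pi_i\le1/2$ for each $i$. Let $\mathcal G$ be the $\sigma$-field generated by the vectors $\chi_iX_i$, and put
$$\hat v^2=\frac1n\sum_i\chi_i\|X_i\|_\infty^2,\qquad v^2=\mathbb E\hat v^2,\qquad r=ws\sqrt{\log d}\,(\tau\sqrt{\varepsilon_n}+v).$$
We first prove the bounds with $r$ in place of $r_n$. We may assume that $r$ is small enough to give $sv\le1/2$. Since $1\le s^2(\tau^2+v^2)$, we then have $s\tau\ge1/2$ and $1/n\le Cr$.

We will apply Proposition 1 with other reference covariances $\Gamma\preceq2\Sigma$ satisfying $\|a_j\|_\Gamma^2\ge1/2$. Renormalizing the rows leaves the family of sets $\{M_y\le0\}$ unchanged and at most doubles $w$ and $s$.

*The sampling distribution.* Let $Y_i=X_i$ when $\chi_i=0$. Otherwise draw $Y_i$ independently from the law of $X_i$ given $\chi_i=0$. The $Y_i$ are independent of each other and of $\mathcal G$. Write $m_i$ and $\Gamma_i$ for their means and covariances, and set
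$$S^\circ=n^{-1/2}\sum_i(Y_i-m_i),\qquad \Sigma^\circ=\operatorname{Cov}(S^\circ),$$
$$S''=\mathbb E(S_n\mid\mathcal G)=n^{-1/2}\sum_i\{\chi_iX_i+(1-\chi_i)m_i\}.$$

From $(1-\pi_i)m_i=-\mathbb E\chi_iX_i$ we get $(1-\pi_i)\|m_i\|_\infty^2\le\mathbb E\chi_i\|X_i\|_\infty^2$. By (2), $\mathbb E\|S''\|_\infty\le Cv\sqrt{\log d}$. The law of total covariance gives
$$\Sigma+\frac1n\sum_i\pi_i\Gamma_i=\Sigma^\circ+\operatorname{Cov}(S'').$$
Both added matrices are positive semidefinite with diagonal entries at most $2v^2$. So Lemma 1 and (2) give $\mathsf D(N(0,\Sigma^\circ))\le Cr$. The same identity gives $\Sigma^\circ\preceq2\Sigma$ and $\|a_j\|_{\Sigma^\circ}^2\ge1-2s^2v^2\ge1/2$. Proposition 1(ii) now yields $\mathsf D(S^\circ)\le Cr$.

Given $\mathcal G$, the vector $S^\circ$ is the independent sum of $S_n-S''$ and $n^{-1/2}\sum_i\chi_i(Y_i-m_i)$. The latter has conditional expected maximum norm at most $C\hat v\sqrt{\log d}$. Two applications of Lemma 1 give
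$$\mathsf D(S_n\mid\mathcal G)\le R:=Cr+Cws\big(\hat v\sqrt{\log d}+\|S''\|_\infty\big).\tag{9}$$
Here $R$ is $\mathcal G$-measurable and $\mathbb ER\le Cr$.

*The bootstrap distribution.* Put $\hat\Gamma=n^{-1}\sum_i(1-\chi_i)X_iX_i^T$ and $\Gamma=\mathbb E\hat\Gamma$. The matrix $\Sigma-\Gamma$ is positive semidefinite with diagonal entries at most $v^2$. Thus $\|a_j\|_\Gamma^2\ge1/2$ and $\mathsf D(N(0,\Gamma))\le Cr$. By Lemma 2 and Proposition 1(i), $\mathsf D(N(0,\hat\Gamma))\le Cr$ with probability at least $1-n^{-6}$.

Given the data, $S_n^e$ is Gaussian, and its covariance $\hat\Sigma$ satisfies
$$\hat\Sigma+\bar X\bar X^T=\hat\Gamma+\frac1n\sum_i\chi_iX_iX_i^T .$$
On the preceding event, Lemma 1 therefore gives
$$\mathsf D(S_n^e\mid X)\le Cr+Cws\big(\hat v\sqrt{\log d}+\|\bar X\|_\infty\big).$$
Hoeffding's inequality, applied given $\mathcal G$, shows that $\|\bar X\|_\infty\le C\tau\sqrt{\log(dn)/n}+\|S''\|_\infty$ with probability at least $1-1/n$. After enlarging the constants in $R$,
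$$\mathsf D(S_n^e\mid X)\le R\quad\text{with probability at least }1-2/n.\tag{10}$$
Together, (9) and (10) give $\mathbb E\,KD\le Cr$.

*The level.* Let $F$ be the continuous distribution function of $\max_{a\in\mathcal A}a^TZ$, with the original rows. On the event in (10), $|F(Q_\alpha)-(1-\alpha)|\le R$. On that event,
$$\{F(T_n)>1-\alpha+R\}\subset\{T_n\ge Q_\alpha\}\subset\{F(T_n)\ge1-\alpha-R\}.$$
Under $H_0$, (9) shows that the first and last events have conditional probabilities, given $\mathcal G$, within $2R$ of $\alpha$. The level error is thus at most $2\mathbb ER+2/n\le Cr$.

*The choice of $\tau$.*

- Under (E∞), take $\tau=B$. Then $\hat v=0$ and $S''=0$, so $R$ is deterministic. This also proves the high-probability assertion.
- Under (Eψ), take $\tau=CB(\log(dn))^{1/\gamma}$. A union bound and integration of the tails give $\pi_i\le1/2$ and $v\le B/n$.
- Under (Eq), we may assume $\varepsilon_n\le1$, because $sB\ge1$. Take $\tau=2B\varepsilon_n^{-1/q}$. Then $\pi_i\le1/2$ and $v^2\le B^q\tau^{2-q}\le B^2\varepsilon_n^{1-2/q}$.

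In every case $r\le Cr_n$. □

From here on, the rows and $s$ have their original scale.

**Proof of Theorem 1.** The level statement follows from Theorem 2. The quantile $Q_\alpha$ does not depend on $\mu$, and (10) gives $F(Q_\alpha)\le1-\alpha/2$ with probability tending to one. Markov's inequality for $s\|Z\|_\infty$ then gives $Q_\alpha=O_P(s\bar\sigma\sqrt{\log d})$. If $a$ maximizes $a^T\mu$, Chebyshev's inequality gives $T_n\ge\sqrt n\,a^T\mu-O_P(s\bar\sigma)$. The power statement follows. □

**Proof of Corollary 1.** Choose an $sn^{-2}$-net $\mathcal A_0\subset\mathcal A$ in the $\ell_1$-norm, with at most $(3n^2)^d$ elements. At a point $x$, the suprema over the two classes differ by at most $sn^{-2}\|x\|_\infty$.

Define $\mathsf D$ and $F$ using $\mathcal A_0$. By (1) and Markov's inequality, the distribution function of $\sup_{a\in\mathcal A}a^TU$ is uniformly within
$$\mathsf D(U)+CwsB/n+\mathbb E\|U\|_\infty/(nB)$$
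of $F$. By (2), (9) and (10), this is at most $Cr_n'$ for $U=S_n$. Its conditional version for $S_n^e$ has expectation at most $Cr_n'$, and so is at most $\sqrt{r_n'}$ with probability tending to one. Repeat the level argument above with the deterministic value $R=\sqrt{r_n'}$. □

**Proof of Theorem 3.** We combine two independent blocks. The first has a sharply concentrated maximum. The second adds a shift that the bootstrap underestimates. Symmetric examples with nearly identical coordinates also give lower bounds in Chernozhukov et al. (2026). Here the contrasts must in addition be built from only $d$ variables.

*First block.* Let $k$ be the largest multiple of $4$ not exceeding $s^2/16$. Let $M$ be the largest power of $2$ with $kM\le d/8$. Then $k\asymp s^2$ and $M\ge\max(d^{2/3},9k^2)$.

Let $\zeta_i$ consist of independent signs indexed by $\{1,\dots,k\}\times\mathbb F_M$. Fix distinct $x_1,\dots,x_k$ in the field $\mathbb F_M$. For each polynomial $f$ of degree less than $k/4$, let $a_f$ equal $k^{-1/2}$ at the positions $(j,f(x_j))$ and zero elsewhere. This is a Reed–Solomon construction. There are $m_0=M^{k/4}$ such vectors, with $\log m_0\asymp s^2\log d$ and $\|a_f\|_1\le s/4$.

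Let $Z_f$ be the corresponding standard Gaussian contrasts, and put $\bar F_0(u)=P(\max_fZ_f>u)$. Distinct contrasts have correlation $j/k$ for an integer $j<k/4$. For fixed $f$, at most $k^jM^{-j}m_0$ contrasts have correlation $j/k$ with $Z_f$.

Write $\varphi$ and $\bar\Phi$ for the standard normal density and tail. Define $u_0$ by $m_0\bar\Phi(u_0)=1/4$, so that $c\log m_0\le u_0^2\le2\log m_0$. Since $x\bar\Phi(x)/\varphi(x)$ is increasing on $(0,\infty)$, for $j<k/4$ we have
$$\bar\Phi\Big(u_0\sqrt{\tfrac{k-j}{k+j}}\Big)\le2e^{ju_0^2/k}\bar\Phi(u_0)\le2M^{j/2}\bar\Phi(u_0).$$
Consequently, for $u\ge u_0$,
$$\sum_{f'\ne f}P(Z_{f'}>u\mid Z_f=u)\le\frac14\Big(1+2\sum_{j\ge1}3^{-j}\Big)=\frac12 .$$
The density of the maximum at such $u$ is therefore at least $m_0\varphi(u)/2\ge u_0\bar F_0(u)/2$. Integrating the first of these bounds gives $\bar F_0(u_0)\ge1/8$. Hence
$$\bar F_0(u-\epsilon)\ge\min\{1/8,\ \bar F_0(u)e^{u_0\epsilon/2}\}\qquad(u\in\mathbb R,\ \epsilon>0).\tag{11}$$

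*Second block.* Put $J=\max\{1,\lfloor\log d/(2\log n)\rfloor\}$. Let $N_0$ be the largest power of $2$ with $N:=JN_0\le(\log L)/16$. Then $N\ge(\log L)/32$.

Let $\mathcal H\subset\{\pm1\}^N$ consist of all concatenations of $J$ signed rows of a Hadamard matrix of order $N_0$. Its size $(2N_0)^J$ is at most $d/8$: use $\log L\le d$ when $J=1$, and $n^J\le\sqrt d$ otherwise.

A sign vector of length $N_0$ has coefficients of $\ell_1$-norm at most $\sqrt{N_0}$ in the basis of Hadamard rows. Taking products of convex combinations, we obtain for each $\sigma\in\{\pm1\}^N$ a probability vector $c_\sigma$ on $\mathcal H$ with
$$\sum_{h\in\mathcal H}c_\sigma(h)\,h=N_0^{-1/2}\sigma .$$

Let the independent labels $I_i$ take each value $1,\dots,N$ with probability $1/(10n)$, and the value $0$ otherwise. Let $\epsilon_i$ be independent signs, put $\tau=(n/N)^{1/q}$, and set $h(0)=0$. Define $\vartheta_i=(\tau\epsilon_ih(I_i))_{h\in\mathcal H}$. Then $\|\vartheta_i\|_\infty$ has $L_q$-norm at most one.

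*The two samples.* Put $\tilde V_i=(\zeta_i,\vartheta_i)$, which has at most $p/2=d/4$ coordinates. With further independent signs $\eta_{1,i},\eta_{2,i}$, let
$$V_{1,i}=(\tilde V_i,-\tilde V_i,0)+\eta_{1,i}\mathbf 1,\qquad V_{2,i}=\eta_{2,i}\mathbf 1 .$$
For each $a=(a_f,sc_\sigma/4)$, use the row $\frac12(a,-a,0;\,-a,a,0)$. Its product with $X_i$ is $a^T\tilde V_i$. There are $m_02^N\le L$ rows, which we repeat to fill the matrices. All the stated conditions hold.

Write $T_0,T_0^e$ for the statistics of the first block, and put $g=s\tau/(4\sqrt{N_0n})$. Maximizing separately over $f$ and $\sigma$ gives
$$T_n=T_0+g\sum_{j=1}^N\Big|\sum_{i:I_i=j}\epsilon_i\Big|,\qquad T_n^e\le T_0^e+g\sum_{i:I_i\ne0}|e_i-\bar e|.$$

*The shift.* Each of the following statements fails with probability at most $2e^{-cN}$. The last two are conditional on the first.

- The number $n_1$ of nonzero labels lies in $[0.099N,0.101N]$, by Chernoff's bound.
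- At least $0.087N$ nonzero labels occur exactly once. Given $n_1$, this count has mean at least $n_1(1-n_1/N)\ge0.089N$ and bounded differences at most $2$.
- Under $P_e$, $\sum_{i:I_i\ne0}|e_i-\bar e|\le0.083N$. This function of $e$ is $\sqrt{n_1}$-Lipschitz and has mean at most $0.8n_1$.

Put $u_1=0.083gN$ and $\epsilon=0.004gN$. Since $gN=\frac s4\sqrt J(N/n)^{1/2-1/q}$ and $J\ge\log d/(4\log n)$, we have $u_0\epsilon\ge cr_*$.

Apply (9) and (10) to the bounded first block. Its approximation errors, and all the exceptional probabilities above, are together at most
$$\eta:=Cs^2\log d\,\Big(\frac{s^2\log(dn)(\log n)^7}n\Big)^{1/2}\le CC_*^{-1/2}r_* .$$
Take $C_*$ large enough that $\eta\le\alpha/2$, and choose $u$ with $\bar F_0(u)=\alpha-\eta$. With probability at least $1-\eta$,
$$P_e(T_n^e>u+u_1)\le\alpha,\qquad\text{and hence}\qquad Q_\alpha\le u+u_1 .$$
On the other hand, (11), $\alpha\le0.1$ and $r_*\le1$ give
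$$P(T_n>u+u_1)\ge\bar F_0(u-\epsilon)-2\eta\ge\alpha+c_1r_*-3\eta,$$
where $c_1>0$ depends only on $\alpha$. Increase $C_*$ so that $\eta\le c_1r_*/8$. The last two displays give both lower bounds. □

## References

Aronow, P.M., Lopatto, P., 2026. Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067.

Chakraborty, N., Sakhanenko, L., 2023. Novel multiplier bootstrap tests for high-dimensional data with applications to MANOVA. Comput. Stat. Data Anal. 178, 107619.

Chernozhukov, V., Chetverikov, D., 2026. High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.

Chernozhukov, V., Chetverikov, D., Kato, K., 2017. Central limit theorems and bootstrap in high dimensions. Ann. Probab. 45, 2309–2352.

Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y., 2022. Improved central limit theorem and bootstrap approximations in high dimensions. Ann. Stat. 50, 2562–2586.

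Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y., 2026. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, version of 12 December 2026.

Chernozhukov, V., Chetverikov, D., Koike, Y., 2023. Nearly optimal central limit theorem and bootstrap approximations in high dimensions. Ann. Appl. Probab. 33, 2374–2425.

Chernozhukov, V., Koike, Y., 2026. Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214.

Deng, H., Zhang, C.-H., 2020. Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. Ann. Stat. 48, 3643–3671.

Fang, X., Koike, Y., Liu, S.-H., Zhao, Y.-K., 2023. High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.

Gao, Z., Zhang, W., 2026. Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221.

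He, H., Cheng, G., 2026. The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649.

Klein, T., Rio, E., 2005. Concentration around the mean for maxima of empirical processes. Ann. Probab. 33, 1060–1077.

Lopes, M.E., Masini, R., 2026. High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Nazarov, F., 2003. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In: Geometric Aspects of Functional Analysis. Lecture Notes in Math. 1807. Springer, pp. 169–187.

Peng, R., Spielman, D.A., 2014. An efficient parallel solver for SDD linear systems. In: Proc. 46th ACM Symposium on Theory of Computing, pp. 333–342.

Rudelson, M., Vershynin, R., 2008. On sparse reconstruction from Fourier and Gaussian measurements. Commun. Pure Appl. Math. 61, 1025–1045.

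Stein, E.M., 1970. Topics in Harmonic Analysis Related to the Littlewood–Paley Theory. Princeton University Press.
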